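# SHARP CRAMÉR-TYPE LARGE DEVIATIONS FOR THE MEAN AND THE $t$-STATISTIC OF A SAMPLE FROM A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

Cramér-type inequalities for the mean and the Student $t$-statistic of a simple random sample are proved on a range that does not involve the largest value of the population. Both the range and the dependence on the sampling fraction are optimal up to absolute constants. We also obtain a saddle-point approximation, with relative error of Berry–Esseen type, for populations that need not be bounded or nonlattice.

## 1. Introduction and results

Suppose that $X_1,\dots,X_n$ are selected at random, without replacement, from real numbers $a_1,\dots,a_N$ that are not all equal, with $1\le n<N$. We standardize the population so that $\sum a_k=0$ and $\sum a_k^2=N$. Put
$$p=n/N,\qquad q=1-p,\qquad \omega^2=Npq,\qquad S_n=\sum_{j=1}^nX_j,\qquad V_n^2=\sum_{j=1}^nX_j^2,$$
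$$\beta_{rN}=E|X_1|^r,\qquad L=\beta_{3N}/\omega,\qquad M=\max_k|a_k|.$$
We consider the standardized sum, the self-normalized sum and, for $n\ge2$, the Student statistic:
$$T_0=\frac{S_n}{\omega},\qquad T_1=\frac{S_n}{\sqrt q\,V_n},\qquad t_n=\frac{S_n}{\sqrt{nq}\,\hat\sigma}.$$
Here $(n-1)\hat\sigma^2=V_n^2-S_n^2/n$, we set $0/0=0$, and a nonzero number divided by $0$ is infinite with the same sign. For $x\ge0$,
$$\{t_n\ge x\}=\{T_1\ge x_0\},\qquad x_0=x\{n/(n-1+qx^2)\}^{1/2}.\tag{1.1}$$
Let $\bar\Phi=1-\Phi$ be the standard normal tail.

The central limit theorem for $T_0$ goes back to Erdős and Rényi [3], and Berry–Esseen bounds for $T_0$ and $t_n$ are in [7] and [1]. Large deviations were studied by Robinson [16]. Hu, Robinson and Wang [8] proved, for $T=T_0$ and $T=t_n$ and with an absolute constant $A$, that
$$e^{-A(1+x)^3L}\le\frac{P(T\ge x)}{\bar\Phi(x)}\le e^{A(1+x)^3L},\qquad 0\le x\le\frac{\omega}{AM}.\tag{1.2}$$
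In [9] they gave an explicit approximation to the tail of $T_0$, with relative error in terms of $\beta_{3N}$. Results for combinatorial sums [4, 13, 14] also cover $T_0$, under boundedness or conditions of exponential-moment type. A saddle-point approximation for $t_n$ was studied under strong conditions in [2]. Obtaining one under the conditions of (1.2) is posed as an open problem in [8], Remark 1.4.

Two things are missing from (1.2). First, a single large $a_k$ can destroy its range, whereas the inequality of Jing, Shao and Wang [10] for i.i.d. self-normalized sums holds up to the reciprocal of the Lyapunov ratio. Second, it does not determine the tail once $x^3L$ is large. This paper addresses both points.

Write $\rho=pq$ when the statistic is $T_0$, and $\rho=q$ when it is $T_1$ or $t_n$. Let
$$\Lambda(\rho)=\frac1{\rho\log^2(e/\rho)}.$$

**THEOREM 1.1.** *Let $T$ be $T_0$, $T_1$ or $t_n$. For some absolute constant $A$ and all $0\le x\le\omega/(A\beta_{3N})$,*
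$$\exp\{-A(1+x)^3L\}\le\frac{P(T\ge x)}{\bar\Phi(x)}\le\exp\{A\Lambda_x(1+x)^3L\},\tag{1.3}$$
*where $\Lambda_x=\min\{\Lambda(\rho),e^{3xM/\omega}\}$.*

Since $\beta_{3N}\le M$, this contains (1.2). It also shows that $M$ may be replaced by $\beta_{3N}$ in (1.2) in each of the following cases:

- in the lower bound, without restriction;
- for $t_n$, if $p$ is bounded away from $1$;
- for $T_0$, if $p$ is bounded away from $0$ and $1$.

The next theorem identifies the tail itself. Fix $\tau\in\{0,1\}$, and for $y\in[0,1]^N$ let
$$I(y)=\sum\Big\{y_k\log\frac{y_k}p+(1-y_k)\log\frac{1-y_k}q\Big\}.$$
Let $\mathcal E_x$ consist of those $y$ with $\sum y_k=n$ and
$$\sum y_ka_k\ge x\omega\quad(\tau=0),\qquad\sum y_ka_k\ge x\Big(q\sum y_ka_k^2\Big)^{1/2}\quad(\tau=1).$$
Define $w=w(x)\ge0$ by $w^2/2=\inf_{\mathcal E_x}I$. Up to normalization, $I$ is the usual rate function for sampling without replacement; see, for example, [19].

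The error is measured by truncated moments. With $\kappa(r)=r^{-1}\log(e/r)$, put
$$\varphi(z)=\begin{cases}\min\{e^{2|z|}-1,\kappa(q)\},&z<0,\\ \min\{e^{2z}-1,\kappa(p)\},&z\ge0,\ \tau=0,\\ \min\{z,1/q\},&z\ge0,\ \tau=1,\end{cases}$$
$$\delta=\delta(x)=\frac1N\sum a_k^2\,\varphi(xa_k/\omega),\qquad\eta=\frac1N\sum a_k^2\min\{1,|a_k|/\omega\}.$$
Convexity gives $\min\{e^{2t}-1,\kappa(r)\}\le2t\kappa(r)/\log(1+\kappa(r))\le4t/r$ for $t\ge0$. Hence
$$\varphi(z)\ge\min\{1,|z|\},\qquad\delta\le xL\min\{4/\rho,\,2e^{2xM/\omega}\},\qquad\eta\le L.\tag{1.4}$$
Finally, let $K(u)=\log(pe^{qu}+qe^{-pu})$ and $z_k=xa_k/\omega$. Every $O(\cdot)$ below has an absolute constant.

**THEOREM 1.2.** *For some absolute constant $A$, if $x\ge0$ and $\delta+\eta\le1/A$, then*
$$P(T_\tau\ge x)=\bar\Phi(w)\{1+O(\delta+\eta)\}.\tag{1.5}$$
*Moreover,*
$$w=x\{1+O(\delta)\},\qquad\frac{w^2}2=x^2-\sum K\big(z_k-\tau qz_k^2/2\big)+O(x^2\delta^2).\tag{1.6}$$
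*In particular, (1.5) holds with relative error $O\{(1+x)L/\rho\}$ whenever $(1+x)L\le\rho/(4A)$. The same statements for $\tau=1$, with $x_0$ in place of $x$, give $P(t_n\ge x)$.*

Expanding (1.6) gives the skewness correction.

**THEOREM 1.3.** *Let $c_T=q-p$ for $T=T_0$, and $c_T=-(1+q)$ for $T=T_1$ or $t_n$. For some absolute constant $A$, if $x\ge0$ and $(1+x)L\le\rho/A$, then*
$$\log\frac{P(T\ge x)}{\bar\Phi(x)}=\frac{c_Tx^3EX_1^3}{6\omega}+O\Big\{\frac{(1+x)L}\rho+\frac{(1+x)^4\beta_{4N}}{\rho^2\omega^2}\Big\}.$$

Neither the range nor the factor $\Lambda(\rho)$ in Theorem 1.1 can be improved in order.

**THEOREM 1.4.** *Let $T$ be $T_0$, $T_1$ or $t_n$.*

(i) *For $p=1/2$ there are populations, with $\beta_{3N}$ and $1/L$ both arbitrarily large, such that $P(T\ge3\omega/\beta_{3N})=0$.*

(ii) *There are absolute constants $c,C>0$ with the following property. For every rational $p$ with $\rho\le c$, there are a population and an $x\ge1$ such that $xL\le C\rho\log^2(1/\rho)$ and*
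$$P(T\ge x)/\bar\Phi(x)\ge\exp\{c\Lambda(\rho)(1+x)^3L\}.$$

**REMARK 1.1.** Standardize the population $k^{-\alpha}$, $1\le k\le N$, where $0<\alpha<1/3$. Then $\beta_{3N}\asymp1$ and $M\asymp N^\alpha$. For $t_n$ with $p\le1/2$, the range in (1.2) has order $\sqrt nN^{-\alpha}$, which tends to zero if $n=o(N^{2\alpha})$. Theorems 1.1–1.3 hold up to a constant multiple of $\sqrt n$.

Theorem 1.2 does not even need third moments. If $p\le1/2$, $n\to\infty$ and $X_1^2$ is uniformly integrable along a sequence of populations, then $P(t_n\ge x)\sim\bar\Phi(w(x_0))$ uniformly for $x=o(\sqrt n)$.

**REMARK 1.2.** The number $w$ can be computed from the three saddle-point equations (3.6). By (1.4), when $L$ is small, (1.5) has relative error $O\{(1+x)L\}$ throughout the range of (1.2), for every $p$. This answers the question of [8] to first order. For $T_0$ on that range, (1.5) is a result of the same kind as those in [9, 16]. Its new content concerns $t_n$ and, for both statistics, unbounded $xM/\omega$.

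The order of the error is optimal in general. If $a_k=\pm1$ and $p=1/2$, then $T_0=T_1$ is an affine function of a hypergeometric variable. Its atom at a point $x\ge1$ carries at least a constant multiple of $x/\omega$ of the tail, so no approximation continuous in $x$ can do better.

**REMARK 1.3.** Our proofs use the conjugate method of [8, 16] and the Bernoulli representation of [3]. For independent observations, a saddle-point approximation for Student's statistic is in [11], and refinements of [10] are in [5, 20]. The idea of controlling the nonlinear remainder by a randomized concentration inequality under the conjugate measure comes from [18] and [5]. The truncation in Lemma 3.4 adapts that of [10, 17]. Here the concentration inequality is proved conditionally on the sample size, and the tilts are allowed to be unbounded.

Section 2 derives the theorems from three propositions, which are proved in Sections 3–5. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. An unmarked $\sum$ runs over $1\le k\le N$.

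## 2. Proofs of theorems

Fix $\tau$ and, for $x>0$, write $b=x/\omega$. Then
$$\sum z_k=0,\qquad pq\sum z_k^2=x^2,\qquad pq\sum|z_k|^3=x^3L,\qquad pq\sum z_k^2\varphi(z_k)=x^2\delta.\tag{2.1}$$
Put $g_k=z_k-\tau qz_k^2/2$ and
$$S(y)=\sum y_kz_k,\qquad R(y)=\Big\{x^2+\tau q\sum(y_k-p)z_k^2\Big\}^{1/2}.$$
Thus $\mathcal E_x=\{y:\sum y_k=n,\ S(y)\ge xR(y)\}$. If $\varepsilon=(\varepsilon_k)$ is the vector of sample indicators, then
$$\{S(\varepsilon)>xR(\varepsilon)\}\subset\{T_\tau\ge x\}\subset\{\varepsilon\in\mathcal E_x\}.\tag{2.2}$$

Let $P_0$ make the $\varepsilon_k$ independent Bernoulli variables with mean $p$, and let $B=\{\sum\varepsilon_k=n\}$. Then $P=P_0(\cdot\mid B)$, and Stirling's formula gives
$$P_0(B)=(2\pi\omega^2)^{-1/2}\exp\{O(\omega^{-2})\},\qquad\omega^2\ge1/2.\tag{2.3}$$

We use Theorem 4 of Hoeffding [6]: the expectation of a continuous convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement. We also use the following standard facts. For $t,t'\ge0$,
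$$|\log\bar\Phi(t)-\log\bar\Phi(t')|\le C(1+t+t')|t-t'|.$$
The function $\Gamma(t)=e^{t^2/2}\bar\Phi(t)$ satisfies $\Gamma(t)\asymp1/t$ and $|\Gamma'(t)|\le C/t^2$ for $t\ge1/2$.

**PROPOSITION 2.1.** *There is an absolute constant $c_1>0$ such that (1.6) holds whenever $x>0$ and $\delta\le c_1$. If also $x\ge1$, then $P(T_\tau\ge x)=\bar\Phi(w)\{1+O(\delta)\}$.*

**PROPOSITION 2.2.** *For $0\le x\le1$, $|P(T_\tau\ge x)-\bar\Phi(x)|\le C\eta$.*

**PROPOSITION 2.3.** *Suppose that $\tau=0$ or $p\ge1/2$, and that $0<x\le\omega$. With $\Delta=\Lambda(\rho)x^3L$,*
$$w^2/2\ge x^2/2-C\Delta,\qquad P(T_\tau\ge x)\le C\exp\{-x^2/2+C\Delta\}.$$

Proposition 2.2 is a Berry–Esseen bound of the type in [1, 7]. We include its short proof for completeness.

**PROOF OF THEOREM 1.1.** We first treat $T_\tau$, with $\Lambda^*=\min\{\Lambda(\rho),e^{2bM}\}\ge1/2$ in place of $\Lambda_x$.

*Upper bound.* Proposition 2.2 covers $x\le1$. For $x\ge1$ we have $1/\bar\Phi(x)\le e^{Cx^2}$, so we may assume that $\Lambda^*xL$ is below a small absolute constant. In particular $b\le xL\le1$. Put $H=\log(e/\rho)$.

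If $H\le10$ or $e^{2bM}\le\Lambda(\rho)$, then $\delta\le C\Lambda^*xL$ by (1.4), and Proposition 2.1 gives the bound.

Otherwise $\Lambda^*=\Lambda(\rho)$, $\rho\le2pq$, and Proposition 2.3 applies. Since $2bM>H-1-2\log H\ge H/4$,
$$\Delta\ge\Lambda(\rho)\,pq\,(bM)^3\ge cH,\qquad\delta\le\frac{4xL}{\rho}=\frac{4H^2\Delta}{x^2}\le\frac{C\Delta^3}{x^2}.$$
If $\delta\le c_1$, Propositions 2.1 and 2.3 yield
$$P(T_\tau\ge x)\le Cx^{-1}e^{-w^2/2}\le C\bar\Phi(x)e^{C\Delta}.$$
If $\delta>c_1$, then $x^2\le C\Delta^3$, and Proposition 2.3 yields $P(T_\tau\ge x)\le Cx\bar\Phi(x)e^{C\Delta}$. As $\Delta\ge c$, the factors $C$ and $Cx$ can be absorbed in $e^{C\Delta}$.

*Lower bound for $x\ge1$.* Here $\epsilon=xL$ is small and $b\le\epsilon$. Let $J=\{k:|z_k|\le1\}$, $m=N-|J|$ and $r=\min(p,q)\le2pq$. By (2.1),
$$rm\le r\sum_{J^c}z_k^2\le2x^2\epsilon,\qquad m/N\le b^2\epsilon.$$
Let $G$ be the event that no unit of $J^c$ is sampled if $p\le1/2$, and that all of them are sampled if $p>1/2$. Then
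$$P(G)=\prod_{j=0}^{m-1}\Big(1-\frac{rN}{N-j}\Big)\ge e^{-Cx^2\epsilon}.$$

Given $G$, we have a simple random sample from $J$ with a fraction $p'=1-q'$ satisfying $|p'-p|\le2rm/N$. Hence $p'q'=pq\{1+O(\epsilon)\}$. The average $\bar g$ of the $g_k$ over $J$ is $O(b^2)$, because $|\sum_Jg_k|\le2\sum z_k^2$. Therefore
$$s_J^2:=p'q'\sum_J(g_k-\bar g)^2=x^2\{1+O(\epsilon)\},\qquad p'q'\sum_J|g_k-\bar g|^3\le Cx^2\epsilon.$$
Let $T'=s_J^{-1}\sum_J(\varepsilon_k-p')g_k$ be the standardized sum for the population $\{g_k:k\in J\}$. On $G$ we have $|\varepsilon_k-p|=r$ for $k\notin J$. Using $xR\le(x^2+R^2)/2$, we obtain
$$S(\varepsilon)-xR(\varepsilon)\ge\sum(\varepsilon_k-p)g_k-x^2=s_JT'-x^2+O(x^2\epsilon).$$
Thus $G\cap\{T'\ge x'\}\subset\{T_\tau\ge x\}$ for $x'=x(1+C\epsilon)$.

For the new population at level $x'$, the analogues of the $z_k$ are $x'(g_k-\bar g)/s_J$, which are bounded by $2$. By (1.4), its $\delta$ is $O(\epsilon)$. Proposition 2.1 now gives $P(T'\ge x'\mid G)\ge\bar\Phi(x)e^{-Cx^2\epsilon}$, as required.

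*Lower bound for $x\le1$.* If $L$ is below a small absolute constant, use Proposition 2.2. Suppose that $L\ge c$, and let $\tilde R=(V_n/\sqrt n)^\tau$, so that $E\tilde R\le1$.

We have $ET_0=0$ and $1\le ET_0^2\le2$. Hoeffding's comparison and Rosenthal's inequality, applied to the smaller of the sample and its complement, give $E|T_0|^3\le C(1+L)\le CL$. Hence
$$ET_0^+\ge\frac{(ET_0^2)^2}{2E|T_0|^3}\ge\frac cL.$$
For $x\le1/(AL)$ with $A$ large, it follows that
$$\frac c{2L}\le E(T_0-x\tilde R)^+\le\{2P(T_0>x\tilde R)\}^{1/2}.$$
So $P(T_\tau\ge x)\ge cL^{-2}\ge e^{-AL}$.

*The Student statistic.* We have $x_0\le\sqrt2x$ and $|x_0-x|\le Cx(1+x^2)/n$. Consequently
$$|\log\{\bar\Phi(x_0)/\bar\Phi(x)\}|\le C(1+x)^4/n.\tag{2.4}$$
This is at most $C(1+x)^3L$, since $x\le1/L\le\sqrt n$. Now apply (1.1), noting that $2x_0\le3x$. □

**PROOF OF THEOREM 1.2.** For $x\ge1$ this is Proposition 2.1. For $x<1$, combine Proposition 2.2 with (1.6), which is trivial at $x=0$. The remaining assertions follow from (1.4) and (1.1). □

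**PROOF OF THEOREM 1.3.** Consider $T=T_\tau$. By Proposition 2.2 we may assume that $x\ge1$. Proposition 2.1 and the properties of $\Gamma$ give
$$\log\frac{P(T_\tau\ge x)}{\bar\Phi(x)}=\sum K(g_k)-\frac{x^2}2+O(\delta+x^2\delta^2).$$
We claim that
$$K(g_k)=pq\{z_k^2/2+(q-p-3\tau q)z_k^3/6+O(z_k^4/\rho)\}.$$
For $|z_k|\le1$ this is Taylor's formula. For $|z_k|>1$, Lemma 3.2 below gives
$$0\le K(g_k)\le g_kK'(g_k)\le Cpqz_k^2\varphi(z_k)\le Cpq|z_k|^3/\rho,$$
which implies the claim.

Sum over $k$ and use (1.4) and $\beta_{3N}^2\le\beta_{4N}$. For $t_n$, use (1.1), (2.4) and $|x_0^3-x^3|L\le C(1+x)^4/n$. □

**PROOF OF THEOREM 1.4.** (i) Take $m\le n/2$ values equal to $a=\{N/(2m)\}^{1/2}$, another $m$ equal to $-a$, and the rest zero. Then $\beta_{3N}=a$ and $1/L=\sqrt{m/2}$. Both $T_0$ and $T_1$ are at most $\sqrt{2m}=2/L$. If $T_1\ge0$, then
$$t_n^2=\frac{(n-1)T_1^2}{n-qT_1^2}\le2T_1^2.$$
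So all three statistics are less than $3/L$.

(ii) Let $q$ be small, $x^2=4\log(1/q)$ and $a_1=-2x\omega$. Choose the other values in $[-2,2]$ so that the population is standardized. Let $N\to\infty$ with $p$ fixed. Then $L\to8pqx^3$.

The first unit is omitted with probability $q$. Given this event, the central limit theorem shows that $T_0$ is asymptotically normal with mean $2px>x$. Also, $V_n^2/n$ and $\hat\sigma^2$ tend in probability to $1-4pqx^2\in(0,1)$. Thus $P(T\ge x)\ge q/2$ for large $N$, while $\bar\Phi(x)\le q^2/2$.

The ratio is therefore at least $1/q$. On the other hand, $(1+x)^3L\le Cq\log^3(1/q)$ and $xL\le Cq\log^2(1/q)$. This proves the assertion for small $q$. For $T_0$ and small $p$, pass to the complementary sample and change signs. □

## 3. Proof of Proposition 2.1

Section 3.1 treats Bernoulli sums conditioned on the number of successes. Section 3.2 constructs the conjugate measure and completes the proof.

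### 3.1. Preliminary

Under a law $Q$, let the $\varepsilon_k$ be independent Bernoulli variables with means $p_k\in(0,1)$. Put $v_k=p_k(1-p_k)$ and $d=\sum v_k$. Since
$$|E_Qe^{i\xi\varepsilon_k}|\le e^{-v_k(1-\cos\xi)},$$
Fourier inversion gives
$$\max_jQ\Big(\sum\varepsilon_k=j\Big)\le Cd^{-1/2}.\tag{3.1}$$
For real $u_k$, not all equal, set
$$W=\sum(\varepsilon_k-p_k)u_k,\qquad\bar u=d^{-1}\sum v_ku_k,$$
$$\sigma_*^2=\sum v_k(u_k-\bar u)^2,\qquad\ell=\sigma_*^{-3}\sum v_k|u_k-\bar u|^3.$$

Part (i) of the next lemma is a conditional Berry–Esseen bound; compare [7], [12] and [8], Theorem 3.1. We need it with no restriction on the $p_k$.

**LEMMA 3.1.** *Suppose that $\sum p_k=n$ and $\ell\le c$.*

(i) *For all $t\le\infty$, $|\sqrt{2\pi d}\,Q(W\le t\sigma_*,B)-\Phi(t)|\le C\ell$.*

(ii) *There is a partition $J_1\cup J_2$ of $\{1,\dots,N\}$, with $\sum_{J_j}v_k\ge d/3$ for $j=1,2$, such that the following holds. If $t$ is real and $Y\ge0$ is measurable with respect to $\mathcal F_j=\sigma(\varepsilon_k:k\in J_j)$, then*
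$$Q(|W-t|\le Y,\ B\mid\mathcal F_j)\le Cd^{-1/2}(Y/\sigma_*+\ell).$$

**PROOF.** Put $c_k=(u_k-\bar u)/\sigma_*$ and $W_0=\sum(\varepsilon_k-p_k)c_k$. Then $W=\sigma_*W_0$ on $B$, and $d^{-1/2}\le\ell$ by Hölder's inequality. For $|t|\le1/(4\ell)$ and $|\psi|\le\pi$, write
$$\xi_k=tc_k+\psi,\qquad r^2=\sum v_k\xi_k^2=t^2+d\psi^2,\qquad F=\sum v_k(1-\cos\xi_k).$$

The function $f(t)=d^{-1}\sum v_ke^{itc_k}$ is the characteristic function of a centered law with variance $1/d$ and third absolute moment $\ell/d$. Symmetrization gives
$$|f(t)|^2\le1-\frac{t^2}d+\frac{4|t|^3\ell}{3d}\le1-\frac{2t^2}{3d}.$$
Hence $F\ge d(1-|f(t)|)\ge t^2/3$. Also $\sin^2(\psi/2)\le2\sin^2(\xi_k/2)+t^2c_k^2/2$, so $d\psi^2/\pi^2\le F+t^2/2$. Together these show that $F\ge cr^2$.

Let $\chi_k(\xi)=E_Qe^{i(\varepsilon_k-p_k)\xi}$, $\gamma_k(\xi)=e^{-v_k\xi^2/2}$ and $\chi=\prod\chi_k(\xi_k)$. Both $|\chi_k(\xi)|$ and $\gamma_k(\xi)$ are at most $e^{-v_k(1-\cos\xi)}$. So any product containing one of $\chi_k(\xi_k)$, $\gamma_k(\xi_k)$ for all but at most two indices $k$ has modulus at most $Ce^{-cr^2}$.

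In particular, for every integer $j$,
$$\Big|E_Q\Big[e^{itW_0};\sum\varepsilon_k=j\Big]\Big|\le\frac1{2\pi}\int_{-\pi}^\pi|\chi|\,d\psi\le Cd^{-1/2}e^{-ct^2}.$$
Esseen's concentration inequality [15] bounds the mass that a finite measure gives to an interval of length $1/h$ by $C/h$ times the integral of the modulus of its Fourier transform over $[-h,h]$. Taking $h=1/(4\ell)$, we obtain for every interval $\mathcal I$
$$Q\Big(W_0\in\mathcal I,\ \sum\varepsilon_k=j\Big)\le Cd^{-1/2}(|\mathcal I|+\ell).\tag{3.2}$$
Neither hypothesis of the lemma was used for (3.2).

To prove (i), note that Taylor's formula gives
$$|\chi_k-\gamma_k|\le Cv_k|\xi|^3,\qquad|\chi_k'-\gamma_k'|\le Cv_k\xi^2,\qquad|\chi_k'|+|\gamma_k'|\le2v_k|\xi|.$$
Moreover,
$$\sum v_k|\xi_k|^3\le C\ell r^3,\qquad\sum v_k|c_k|\xi_k^2\le C\ell r^2,\qquad\sum v_k|c_k\xi_k|\le r.$$
Write $\chi-e^{-r^2/2}$ as a telescoping sum, replacing one factor at a time. These bounds show that it and its $t$-derivative are $O(\ell e^{-cr^2})$.

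Now integrate over $\psi$. With $\vartheta=2\Phi(\pi\sqrt d)-1=1+O(\ell)$, the function
$$\Theta(t)=\sqrt{2\pi d}\,E_Q[e^{itW_0};B]-\vartheta e^{-t^2/2}$$
satisfies $|\Theta|+|\Theta'|\le C\ell e^{-ct^2}$. Thus $\sqrt{2\pi d}\,Q(B)=1+O(\ell)$, and
$$|E_Q(e^{itW_0}\mid B)-e^{-t^2/2}|\le C\ell|t|e^{-ct^2},\qquad|t|\le1/(4\ell).$$
Esseen's smoothing inequality [15] proves (i).

For (ii), we use a standard rounding argument. The vectors $\mathbf x_k=(v_k/d,\ v_kc_k/\sqrt d,\ v_kc_k^2)$ sum to $(1,0,1)$, and all their coordinates are at most $\ell^{2/3}$ in modulus. An extreme point of the nonempty polytope
$$\Big\{y\in[0,1]^N:\sum y_k\mathbf x_k=(1/2,0,1/2)\Big\}$$
has at most three fractional coordinates. Rounding them gives a partition in which the sum over each block is within $3\ell^{2/3}$ of $(1/2,0,1/2)$, coordinatewise.

For small $\ell$, the quantities $d,\sigma_*^2,\ell$ computed within either block are therefore at least $d/3$, at least $\sigma_*^2/3$ and at most $C\ell$, respectively. Condition on one block and apply (3.2) to the other. □

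### 3.2. Proof

Assume throughout that $x>0$ and that $\delta$ is sufficiently small. The terms with $|a_k|\ge1/2$ contribute at least $3N/4$ to $\sum a_k^2$. Hence $\delta\ge\frac34\min(1,b/2)$, and so
$$b\le3\delta.\tag{3.3}$$
Call an index $k$ *small* if $|z_k|\le1$, and *large* otherwise. Write
$$p(u)=\frac{pe^u}{q+pe^u}=p+K'(u),\qquad v(u)=p(u)\{1-p(u)\}=K''(u).$$
Say that $u$ is *admissible for $z$* if
$$u=\alpha+\lambda z-\tau\gamma qz^2,\qquad|\alpha|\le\tfrac1{10},\quad|\lambda-1|\le\tfrac1{10},\quad\tfrac1{25}\le\gamma\le2.$$
For $|z|\le1$, such a $u$ is bounded, and
$$p(u)-p=pq\{u+O(u^2)\},\qquad v(u)=pq\,e^{O(|u|)}.\tag{3.4}$$
The next lemma deals with the large indices.

**LEMMA 3.2.** *If $|z|>1$ and $u$ is admissible for $z$, then*
$$|p(u)-p|\le Cpq\,\varphi(z),\qquad(z^2+\tau q^2z^4+|u|^3)\,v(u)\le Cpq\,z^2\varphi(z).$$

**PROOF.** Since $\tau q^2z^4\le C(z^2+u^2)\le C(z^2+|u|^3)$, the middle term may be ignored. Let $r=p$ if $u\ge0$ and $r=q$ if $u<0$. Directly from the definitions,
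$$|p(u)-p|\le pq\min\{e^{|u|},1/r\},\qquad v(u)\le pq\min\{e^{|u|},e^{-|u|}/r^2\}.$$
Splitting at $|u|=\log(1/r)$ shows that $(1+|u|)v(u)\le pq\,\kappa(r)$.

Suppose first that $\tau q|z|\le1/5$. Then $0.4\le u/z\le1.6$, so
$$|p(u)-p|+(1+|u|)v(u)\le Cpq\min\{e^{2|z|},\kappa(r)\}\le Cpq\,\varphi(z).$$
When $\tau=1$ and $z>0$, the last step holds because $q<1/5$ and $\kappa(p)\le C$. Both assertions follow.

Suppose next that $\tau=1$ and $q|z|>1/5$. Then $pq\,\varphi(z)\ge p/5$, so it suffices to prove
$$|p(u)-p|\le Cp,\qquad(z^2+|u|^3)v(u)\le Cpz^2.$$
If $p\le1/2$, these follow from $u\le C-z^2/100$, $|u|\le Cz^2$ and $v(u)\le p(u)\le2pe^u$. If $p>1/2$, the first is trivial. For the second, $v(u)\le e^{-|u+\log(p/q)|}$ gives
$$|u|^3v(u)\le C\log^3(e/q)\le Cq^{-2}\le Cz^2.\qquad\square$$

By (2.1), (3.3), (3.4) and Lemma 3.2, any choice of $\tilde u_k$ admissible for $z_k$ satisfies
$$\sum v(\tilde u_k)\le C\omega^2,\qquad\sum z_k^2v(\tilde u_k)\le Cx^2,\qquad\sum\tau q^2z_k^4v(\tilde u_k)\le Cx^2\delta.\tag{3.5}$$

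For parameters $(\alpha,\lambda,s)$, put
$$u_k=\alpha+\lambda(z_k-\tau sqz_k^2/2),\qquad p_k=p(u_k),\qquad y^*=(p_k).$$

**LEMMA 3.3.** *The equations*
$$\sum p_k=n,\qquad S(y^*)=xR(y^*),\qquad sR(y^*)=x\tag{3.6}$$
*have a solution with $\alpha=O(b^2)$, $\lambda=1+O(\delta)$ and $s=1+O(\delta)$. For this solution, in the notation of Section 3.1,*
$$d=\omega^2\{1+O(\delta)\},\quad\sigma_*=x\{1+O(\delta)\},\quad\ell\le C\delta/x,\quad I(y^*)=\tfrac12x^2\{1+O(\delta)\}.\tag{3.7}$$

**PROOF.** Work in the box $|\alpha|\le b$, $|\lambda-1|\le1/10$, $|s-1|\le1/10$, where $u_k$ is admissible for $z_k$. Write $p_k-p=pq(\alpha+\lambda z_k+r_k)$. For small $k$ we have $r_k=O(b^2+z_k^2)$. For large $k$ we have $|r_k|\le C\{|z_k|+\varphi(z_k)\}$. Using (2.1), (3.3) and $pq\sum|z_k|\le\omega x$, we find
$$pq\sum|r_k|\le Cx^2,\qquad pq\sum|z_kr_k|\le Cx^2\delta,\qquad\sum z_k^2|p_k-p|\le Cx^2\delta.$$
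Therefore
$$\omega^{-2}\sum(p_k-p)=\alpha+O(b^2),\qquad S(y^*)=x^2\{\lambda+O(\delta)\},\qquad R(y^*)=x\{1+O(\delta)\}.$$
The continuous map
$$(\alpha,\lambda,s)\mapsto\Big(\alpha-\frac{\sum(p_k-p)}{\omega^2},\ \lambda-\frac{S(y^*)-xR(y^*)}{x^2},\ \frac x{R(y^*)}\Big)$$
thus takes values $(O(b^2),1+O(\delta),1+O(\delta))$, and so sends the box into itself. Brouwer's theorem gives a solution of (3.6) with the stated size.

For small $k$ we now have $u_k=\lambda z_k+O(b^2+z_k^2)$, and hence
$$v_k=pq\{1+O(b+|z_k|)\},\qquad v_ku_k=pq\{\lambda z_k+O(b^2+z_k^2)\},$$
$$v_ku_k^2=pq\{\lambda^2z_k^2+O(b^3+|z_k|^3)\},\qquad v_k|u_k|^3\le Cpq(b^3+|z_k|^3).$$
For $0\le j\le3$, the sums of $v_k|u_k|^j$ and of $pq\,z_k^2$ over large $k$ are $O(x^2\delta)$. Summation gives $d=\omega^2\{1+O(\delta)\}$ and $\bar u=O(b^2)$, together with
$$\sum v_ku_k^2=x^2\{1+O(\delta)\},\qquad\sum v_k|u_k|^3\le Cx^2\delta.$$
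These imply the estimates of $\sigma_*$ and $\ell$.

Finally, $I(y^*)=\sum\{u_kK'(u_k)-K(u_k)\}$. For small $k$ the summand is $pq\{u_k^2/2+O(|u_k|^3)\}$. For large $k$ it lies between $0$ and $u_k(p_k-p)\le Cpqz_k^2\varphi(z_k)$. This gives the last estimate. □

We next remove samples with a very large sum of squares.

**LEMMA 3.4.** *Every $y\in\mathcal E_x$ with $R(y)>8x$ satisfies $I(y)\ge x^2$. If $x\ge1$, then*
$$P(\varepsilon\in\mathcal E_x,\ R(\varepsilon)>8x)\le C\delta e^{-x^2}.$$

**PROOF.** Since $R^2\le x^2/p$, only the case $\tau=1$, $p<1/2$ can occur. For real $h_k$, the entropy inequality and Hoeffding's comparison give
$$I(y)\ge\sum y_kh_k-p\sum(e^{h_k}-1),\qquad Ee^{\sum\varepsilon_kh_k}\le\exp\Big\{p\sum(e^{h_k}-1)\Big\}.\tag{3.8}$$
Put $\hat z_k=z_k1\{|z_k|\le1\}$, $\hat S(y)=\sum y_k\hat z_k$ and $\nu(y)=\sum_{\rm large}y_k$. Let $m$ be the number of large indices. Then
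$$pm\le2x^2\delta,\qquad p\sum(e^{\hat z_k}-1)\le p\sum(\hat z_k+\hat z_k^2)\le p\sum z_k^2\le2x^2.$$

By the Cauchy–Schwarz inequality, $S-\hat S\le(2\nu)^{1/2}R$. So $S\ge xR$ and $R>8x$ force $\nu\ge x^2/8$ or $\hat S\ge4x^2$. The first assertion follows from (3.8), with $h_k=16\cdot1\{k\text{ large}\}$ in the first case and $h_k=\hat z_k$ in the second.

For the second assertion we bound three probabilities. First,
$$P(\nu\ge x^2/8)\le\frac{Ee^{16\nu}-1}{e^{2x^2}-1}\le\frac{e^{Cx^2\delta}-1}{e^{2x^2}-1}\le C\delta e^{-x^2}.$$
Second, given that a specified large unit is sampled, the other $n-1$ units form a simple random sample with fraction at most $p$. The conditional mean of $e^{\hat S}$ is thus at most $e^{2x^2}$, and
$$P(\nu\ge1,\ \hat S\ge4x^2)\le pm\,e^{-2x^2}\le2\delta e^{-x^2}.$$
Third, take $h_k=\theta q\hat z_k^2$ with $\theta=\log(1/\delta)$. Since $e^{\theta t}-1\le\theta t+e^\theta t^2$ on $[0,1]$, (3.8) yields
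$$P(\nu=0,\ R>8x)\le\exp\{-63\theta x^2+x^2\}\le\delta e^{-x^2}.\qquad\square$$

We now prove Proposition 2.1. Fix the solution from Lemma 3.3, let $Q$ be the corresponding product law, and put $R_*=R(y^*)=x/s$. For $y\in[0,1]^N$ with $\sum y_k=n$, define $f_k=\tau\lambda sqz_k^2/2$ and
$$W(y)=\sum(y_k-p_k)u_k,\qquad D(y)=\tfrac12\lambda s\{R(y)-R_*\}^2,$$
$$U(y)=\sum(y_k-p_k)f_k=\tfrac12\lambda s\{R(y)^2-R_*^2\}.$$
By (3.6), $W=\lambda(S-xR_*)-U$ and $x=sR_*$. This gives the exact identity
$$\lambda(S-xR)=W+D.\tag{3.9}$$
Also $D=U(R-R_*)/(R+R_*)$. Hence
$$0\le D\le3U^2/x^2,\qquad\text{and}\qquad-1\le D/U\le4/5\ \text{ if }R\le8x,\ U\ne0.\tag{3.10}$$

For a set of indices $J$, put $U_J=\sum_J(\varepsilon_k-p_k)f_k$ and $\Psi_J(\theta)=\log E_Qe^{\theta U_J}$. If $-2\le\theta\le9/10$, then $u_k+\theta f_k$ is admissible for $z_k$. So, by (3.5),
$$\Psi_J''(\theta)\le Cx^2\delta,\qquad|\Psi_J'(\theta)|\le Cx^2\delta,\qquad0\le\Psi_J(\theta)\le C\theta^2x^2\delta.\tag{3.11}$$

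*Step 1: the exponent.* Let $I_*$ be defined like $I$, with $p_k$ and $1-p_k$ in place of $p$ and $q$. Then
$$I(y)=I(y^*)+W(y)+I_*(y).$$
Take $y\in\mathcal E_x$ with $R(y)\le8x$, so that $W\ge-D$. We claim that $I_*(y)\ge D$. This is clear if $U=0$. Otherwise let $\theta=9D/(8U)$, which lies in $[-2,9/10]$. The entropy inequality, (3.10) and (3.11) give
$$I_*(y)\ge\theta U-C\theta^2x^2\delta\ge(9/8-C\delta)D\ge D.$$
Thus $I(y)\ge I(y^*)$. By Lemma 3.4 and (3.7), the same holds if $R(y)>8x$. Since $y^*\in\mathcal E_x$, we conclude that $w^2/2=I(y^*)$. The first part of (1.6) now follows from (3.7).

For the second part, write
$$I(y^*)=\sum(p_k-p)g_k-\sum K(g_k)+\sum\{K(g_k)-K(u_k)-(g_k-u_k)K'(u_k)\}.$$
By (3.6), the first sum equals $x^2-(R_*-x)^2/2=x^2+O(x^2\delta^2)$. All points between $g_k$ and $u_k$ are admissible for $z_k$, and
$$(g_k-u_k)^2\le C\{b^4+\delta^2(z_k^2+\tau q^2z_k^4)\}.$$
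By (3.3) and (3.5), the last sum is $O(x^2\delta^2)$. This proves (1.6).

*Step 2: change of measure.* From now on $x\ge1$, so that $1/\omega\le3\delta$, and $W,U,D,R$ are evaluated at $\varepsilon$. On $B$ we have $dP_0/dQ=e^{-w^2/2-W}$. By (2.2), (3.9) and Lemma 3.4,
$$P(T_\tau\ge x)=\frac{e^{-w^2/2}}{P_0(B)}\big\{E_Q[e^{-W};W>0,B]+O(\mathcal R)\big\}+O(\delta e^{-x^2}),\tag{3.12}$$
where
$$\mathcal R=E_Q[e^D;\ |W|\le D,\ R\le8x,\ B].$$
Lemma 3.1(i), integration by parts and (3.7) give
$$\sqrt{2\pi d}\,E_Q[e^{-W};W>0,B]=\Gamma(\sigma_*)+O(\ell)=\Gamma(w)\{1+O(\delta)\}.$$
By (2.3), $\sqrt{2\pi d}\,P_0(B)=1+O(\delta)$. Also $e^{-x^2}\le C\bar\Phi(w)$ and $\Gamma(w)\asymp1/x$. The proposition therefore follows from (3.12) once we show that
$$\mathcal R\le C\delta/(x\omega).\tag{3.13}$$

*Step 3: the remainder.* Let $J_1,J_2$ be as in Lemma 3.1(ii), and write $U_j=U_{J_j}$.

First consider the part of $\mathcal R$ on which $|U|\le x^2/24$. Choose $j$ with $|U_j|\ge|U|/2$. By (3.10),
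$$D\le D_j:=\min\{12U_j^2/x^2,\ |U_j|/4\}.$$
By Lemma 3.1(ii) and (3.7), this part of $\mathcal R$ is at most
$$\frac C{x\omega}\sum_{j=1}^2E_Q[(D_j+\delta)e^{D_j}].$$
From (3.11), $E_QD_j\le C\delta$. For $t\ge1$, put $a=\max\{x\sqrt{t/12},4t\}$ and $\theta=2t/a$. Then $\theta\le1/2$ and $\theta^2x^2\le48t$, so
$$Q(D_j>t)\le Q(|U_j|>a)\le\frac{E_Q\cosh(\theta U_j)-1}{\cosh2t-1}\le\frac{e^{C\delta t}-1}{\cosh2t-1}\le C\delta e^{-3t/2}.$$
Hence $E_Q[(D_j+\delta)e^{D_j}]\le C\delta$, as needed.

Now consider the part on which $|U|>x^2/24$. By (3.10), $D\le\theta U-x^2/240$, with $\theta=9/10$ if $U>0$ and $\theta=-2$ if $U<0$. Also $1\le C(U_1^2+U_2^2)$ there. So this part is at most
$$Ce^{-x^2/240}\sum_{\theta\in\{-2,\,9/10\}}\ \sum_{j=1}^2E_Q[U_j^2e^{\theta U};B].$$
Take $j=1$; the other case is the same. After tilting by $e^{\theta U_2}$, the variance of $\sum_{J_2}\varepsilon_k$ is at least
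$$c\sum_{k\in J_2,\ k\text{ small}}v_k\ge c(d/3-Cx^2\delta)\ge c\omega^2,$$
by (3.4) and Lemma 3.2. Conditioning on $\mathcal F_1$ and using (3.1) and (3.11), we get
$$E_Q[U_1^2e^{\theta U};B]\le\frac C\omega\,e^{\Psi_{J_1}(\theta)+\Psi_{J_2}(\theta)}\{\Psi_{J_1}''(\theta)+\Psi_{J_1}'(\theta)^2\}\le\frac{Cx^4\delta}\omega e^{Cx^2\delta}.$$
For small $\delta$, the factor $e^{-x^2/240}$ makes this contribution $O\{\delta/(x\omega)\}$. This proves (3.13), and with it Proposition 2.1. □

## 4. Proof of Proposition 2.2

We may assume that $\eta$ is small. As in (3.3), $1/\omega\le3\eta$. Put $\zeta_k=a_k/\omega$ and $\hat\zeta_k=\zeta_k1\{|\zeta_k|\le1\}$, so that
$$pq\sum\zeta_k^2=1,\qquad pq\sum\zeta_k^2\min(1,|\zeta_k|)=\eta.$$
We use Section 3.1 with $Q=P_0$ and $u_k=\hat\zeta_k-\tau xq\hat\zeta_k^2/2$. Then $d=\omega^2$, $\bar u=O(\omega^{-2})$, $\sigma_*^2=1+O(\eta)$ and $\ell\le C\eta$. By Lemma 3.1(i),
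$$P(W>x)=\bar\Phi(x)+O(\eta).$$

Let $G$ be the event that $|\varepsilon_k-p|=\min(p,q)$ whenever $|\zeta_k|>1$. A union bound gives $P(G^c)\le2\eta$. On $G$,
$$\sum_{|\zeta_k|>1}|\varepsilon_k-p|\zeta_k^2\le2\eta.$$
Put $U=\tau q\sum(\varepsilon_k-p)\hat\zeta_k^2$ and $\tilde R=(V_n/\sqrt n)^\tau$. On $G$ we have $\tilde R^2=1+U+O(\eta)$. Since $|\sqrt{1+t}-1-t/2|\le t^2/2$ for $t\ge-1$, it follows that
$$T_0-x\tilde R=W-x+O(U^2+\eta)\quad\text{on }G.$$

Split $U=U_1+U_2$ according to the partition of Lemma 3.1(ii). On $G$, the events $\{T_\tau\ge x\}$ and $\{W>x\}$ can differ only if $|W-x|\le C(U_j^2+\eta)$ for some $j$. Now $E_QU_j^2\le pq\sum\hat\zeta_k^4\le\eta$. By Lemma 3.1(ii) and (2.3), these two exceptional events have $P$-probability $O(\eta)$. The proposition follows. □

## 5. Proof of Proposition 2.3

Under the hypotheses, $\rho\le2pq$. Put $H=\log(e/\rho)$. We first show that
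$$K(u)\le pq\{u^2/2+C\Lambda(\rho)|u|^3\}\qquad\text{for all real }u.\tag{5.1}$$
Since $K''(u)\le pqe^{|u|}$, we have $K(u)\le pq(u^2/2+|u|^3e^{|u|})$. This gives (5.1) for $|u|\le H/2$, because $e^{H/2}\le C\Lambda(\rho)$. For $|u|>H/2$,
$$K(u)\le|u|\le4|u|^3/H^2=4\rho\Lambda(\rho)|u|^3,$$
which gives (5.1) again.

Let $y\in\mathcal E_x$. If $R(y)\ge x$, then $S(y)\ge x^2$. If $R(y)<x$, which requires $\tau=1$, then $S(y)\ge R(y)^2$. Thus $\mathcal E_x$ is covered by at most two half-spaces
$$\sum(y_k-p)h_k\ge x^2,\qquad\text{where }h_k=z_k\text{ for all }k,\text{ or }h_k=z_k-\tau qz_k^2\text{ for all }k.\tag{5.2}$$

For either choice,
$$\sum K(h_k)\le x^2/2+C\Delta.\tag{5.3}$$
For the first choice this follows from (5.1) and (2.1). For the second, let $\tau=1$, so that $p\ge1/2$. If $q|z_k|\le1$, use (5.1) with $|h_k|\le2|z_k|$ and $h_k^2\le z_k^2+3|z_k|^3$. If $q|z_k|>1$, use $K(h_k)\le|h_k|\le2qz_k^2\le4pq|z_k|^3$.

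The entropy inequality $I(y)\ge\sum(y_k-p)h_k-\sum K(h_k)$, together with (5.2) and (5.3), gives $w^2/2\ge x^2/2-C\Delta$.

Finally, let $Q$ be the product law with means $p(h_k)$. Since $b\le1$, at least $3N/4$ indices have $|z_k|\le2$, and hence $|h_k|\le6$. So $\sum v(h_k)\ge c\omega^2$. By (3.1) and (2.3),
$$E\exp\Big\{\sum(\varepsilon_k-p)h_k\Big\}=\frac{Q(B)}{P_0(B)}\exp\Big\{\sum K(h_k)\Big\}\le Ce^{x^2/2+C\Delta}.$$
Markov's inequality, applied to each half-space in (5.2), completes the proof. □

## REFERENCES

[1] Bloznelis, M. (1999). A Berry–Esseen bound for finite population Student's statistic. *Ann. Probab.* **27** 2089–2108.

[2] Dai, W. and Robinson, J. (2001). Empirical saddlepoint approximations of the Studentized mean under simple random sampling. *Statist. Probab. Lett.* **53** 331–337.

[3] Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **4** 49–61.

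[4] Frolov, A. N. (2022). On large deviations for combinatorial sums. *J. Statist. Plann. Inference* **217** 24–32.

[5] Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* **50** 673–697.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[7] Höglund, T. (1978). Sampling from a finite population. A remainder term estimate. *Scand. J. Statist.* **5** 69–71.

[8] Hu, Z., Robinson, J. and Wang, Q. (2007). Cramér-type large deviations for samples from a finite population. *Ann. Statist.* **35** 673–696.

[9] Hu, Z., Robinson, J. and Wang, Q. (2012). Tail approximations for samples from a finite population with applications to permutation tests. *ESAIM Probab. Stat.* **16** 425–435.

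[10] Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

[11] Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. *Ann. Statist.* **32** 2679–2711.

[12] Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry–Esseen inequality. arXiv:1901.09911.

[13] Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cramér-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.

[14] Liu, S.-H. and Zhang, Z.-S. (2023). Cramér-type moderate deviations under local dependence. *Ann. Appl. Probab.* **33**. arXiv:2112.10946.

[15] Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, New York.

[16] Robinson, J. (1977). Large deviation probabilities for samples from a finite population. *Ann. Probab.* **5** 913–925.

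[17] Shao, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.* **12** 385–398.

[18] Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** 2029–2079.

[19] Shekhar, S. and Ramdas, A. (2026). Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423.

[20] Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *J. Theoret. Probab.* **24** 307–329.
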